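# Resampling can give the expected simulated log-likelihood any symmetric shape, even for the mean of a stationary Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metamodel-based inference estimates a parameter by maximizing the mean of a Monte Carlo log-likelihood estimator. We ask what this mean function can look like in a correctly specified linear Gaussian state space model whose only unknown is the mean of the observations. The exact log-likelihood is then quadratic, and symmetry suggests that simulation introduces no inference bias. We prove this for importance sampling with any number of particles. For the bootstrap particle filter we show that symmetry is the only restriction. Given any even continuous function on $\mathbb R^d$ that vanishes at infinity, we construct a stationary Gaussian moving average model whose expected simulated log-likelihood reproduces that function, up to location, scale and an arbitrarily small error. The same model works for every number of particles from two up to a prescribed bound. The resulting estimator can therefore be made to settle at any prescribed distance from the true parameter.

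**keywords:** simulation-based inference, particle filter, resampling, inference bias, linear Gaussian model

## 1 Introduction

A likelihood that cannot be evaluated can often be estimated by simulation. For partially observed Markov processes, the standard estimator comes from the bootstrap particle filter [5]. This estimator is unbiased but highly variable for long series, so Ionides et al. [6] and Park [14] base inference on a quadratic fitted to its logarithm.

Park [14] identified the target of such methods. Let $\ell^S(\theta;y)$ be the simulated log-likelihood and let $\mu(\theta;y)$ be its mean over the simulations. The maximizer of $\mu$ is the *maximum expected simulated log-likelihood estimator* (MESLE). The maximizer of the average of $\mu$ over data generated under $\theta_0$ is the *simulation-based proxy* for $\theta_0$. Park bounded the distance from the proxy to $\theta_0$ in terms of the Jensen bias $\ell-\mu$, where $\ell$ is the exact log-likelihood. He also argued that the method remains useful when the Monte Carlo variance is large, including when a single particle carries nearly all the weight. In that regime the Jensen bias is typically large, so any accuracy must come from the structure of the model.

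We study the structure that seems most favorable: a linear Gaussian model with an unknown mean. The data-averaged surface is then symmetric about $\theta_0$, however large the Jensen bias is. Must it peak at $\theta_0$? If not, what shapes can it take? The following example shows that the first answer is no.

**Example 1.** Let $A_t,W_t,e_t',e_t''$ be independent standard normal variables, and let $\kappa>0$ be small. We observe
$$
Y_t'=\theta+\tfrac1{\sqrt2}W_{t-1}+\kappa A_t+\kappa^3e_t',\qquad Y_t''=2(A_{t-2}-A_{t-1})+\kappa^3e_t''.
$$
The sample mean of $Y'$ estimates $\theta$ at the usual rate, and the law of $Y''$ does not involve $\theta$. Run the bootstrap filter with $J$ particles. As $n\to\infty$ and then $\kappa\to0$, the distance from the MESLE to $\theta_0$ tends to a limit $\Delta_J>0$ that *increases* with $J$. We have $\Delta_2\approx0.86$ and $\Delta_{100}\approx2.4$.

The mechanism is simple. At each step the filter keeps the particle with the largest or the smallest $A_t$, according to the sign of the residual of $Y_t'$. At $\theta_0$ this sign is a fair coin, so the retained values of $A_t$ jump between the extremes and fit $Y''$ badly. At a wrong $\theta$ the sign is more often the same, and the fit improves.

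In the current paper, we determine the full extent of this effect.

- Without resampling, the proxy equals $\theta_0$ in every linear Gaussian model and for every $J$. Moreover, the two information matrices $K_1,K_2$ of [14] and the Fisher information satisfy $\mathcal I\preceq K_2\preceq K_1$ (Proposition 1).
- With resampling, the surface can approximate any even shape (Proposition 2).

Earlier work that we know of concerns the size of the Jensen bias, or regimes in which its effect vanishes. Lee [9] expanded the bias of simulated maximum likelihood as the number of draws grows. Olsson and Rydén [13] proved consistency of particle-based estimators when the number of particles grows with the data, and Bérard et al. [2] obtained a lognormal limit when it grows linearly. The function $\mu$ is also a training objective in variational inference, both for importance sampling [4] and for particle filters [7, 10, 12]. Le et al. [7] showed that the particle filter bound is in general not tight for any proposal. Maina-Kilaas and Levy [11] studied the cost of repeated resampling in expected surprisal, and Bengtsson et al. [1] analyzed the collapse of the weights onto one particle. We are not aware of a previous description of the surfaces attainable with a fixed number of particles.

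Our proofs borrow two classical ideas. One is the mean response to best-of-$J$ selection, familiar from evolution strategies [3]. The other is the identity of Plackett [15] and Price [16] for derivatives with respect to a Gaussian covariance.

Section 2 introduces the setting and treats simulation without resampling. Section 3 treats the particle filter, and Section 4 discusses the scope of the results. All proofs are in the supplementary text.

## 2 The simulation-based proxy in linear Gaussian models

Section 2.1 defines the model and the two simulation schemes. Section 2.2 shows that the first scheme has no inference bias.

### 2.1 Setting

A *linear Gaussian model* is a model of the form
$$
X_t=TX_{t-1}+v_t,\qquad Y_t=D\theta+ZX_t+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}
$$
The noises are independent sequences of iid centered Gaussian vectors, $\varepsilon_t$ has nonsingular covariance, and $X$ is stationary. The matrix $D$ has full column rank. Only $\theta\in\mathbb R^d$ is unknown. We write $g$ for the measurement density.

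*Importance sampling* draws $J$ independent paths $X^j_{1:n}$ and returns
$$
\ell^S(\theta;y)=\log\frac1J\sum_{j=1}^J\prod_{t=1}^n g(y_t\mid X_t^j;\theta).
$$

The *bootstrap particle filter* starts from $J$ independent draws of $X_1$. At each time it weights the particles by $g$, resamples them multinomially, and propagates them independently. It returns
$$
\ell^S(\theta;y)=\sum_{t=1}^n\ell_t^S,\qquad \ell_t^S=\log\frac1J\sum_{j=1}^Jg(y_t\mid X_t^j;\theta).
$$
The two schemes have the same simulation cost, and they coincide for $J=1$.

**Definition 1** (Park [14]). Let $\mu(\theta;y)=\mathbb E\,\ell^S(\theta;y)$ and $U(\theta_0,\theta)=\mathbb E_{\theta_0}\mu(\theta;Y_{1:n})$. A maximizer of $\mu(\cdot\,;Y_{1:n})$ is a MESLE. A maximizer of $U(\theta_0,\cdot)$ is a simulation-based proxy for $\theta_0$.

For both schemes, $U$ depends only on $\delta=\theta_0-\theta$ and is even in $\delta$. Indeed, reversing the signs of $\delta$ and of all the Gaussian noises reverses every residual and leaves every weight unchanged.

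### 2.2 Simulation without resampling

The finite-sample versions of the information matrices in [14] are
$$
K_1=\tfrac1n\operatorname{Var}_{\theta_0}\nabla\mu(\theta_0;Y),\qquad K_2=-\tfrac1n\mathbb E_{\theta_0}\nabla^2\mu(\theta_0;Y),\qquad \mathcal I=-\tfrac1n\nabla^2\ell .
$$

**Proposition 1.** *Consider importance sampling in any linear Gaussian model, with any $n\ge1$ and $J\ge1$. Then*
$$
U(\theta_0,\theta)\le U(\theta_0,\theta_0)-\tfrac n2(\theta-\theta_0)^\top\mathcal I(\theta-\theta_0)\quad\text{for all }\theta,
$$
*so $\theta_0$ is the unique proxy. Moreover, $\mathcal I\preceq K_2\preceq K_1$.*

The proof is in Section S1. The ordering shows that the variance $K_2^{-1}$ suggested by the curvature of $\mu$ never exceeds the sandwich variance $K_2^{-1}K_1K_2^{-1}$. Park [14] found the same ordering, and the resulting undercoverage of curvature-based intervals, in a gamma-Poisson example.

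Proposition 1 places no restriction on the Jensen bias. A large Jensen bias alone therefore cannot explain Example 1.

## 3 The bootstrap particle filter

Section 3.1 states the main result. Sections 3.2 and 3.3 give its two ingredients, a limit theorem for the filter and an approximation theorem. Section 3.4 returns to Example 1.

### 3.1 Attainable surfaces

Let $C_0(\mathbb R^d)$ denote the continuous functions that vanish at infinity.

**Proposition 2** (Every even shape is attainable). *Let $d\ge1$, let $h\in C_0(\mathbb R^d)$ be even, and let $\epsilon>0$ and $\bar J\ge2$. There is a linear Gaussian model, with finitely dependent observations, that has the following property.*

*For each $J\in\{2,\dots,\bar J\}$ there are constants $c_J>0$ and $a_J$ such that, for every $\theta_0$, almost surely for all large $n$, the bootstrap particle filter with $J$ particles satisfies*
$$
h(\theta-\theta_0)-\epsilon\,(1+|\theta-\theta_0|^2)\;\le\;\frac{c_J}{n}\,\mu(\theta;Y_{1:n})-a_J\;\le\;h(\theta-\theta_0)+\epsilon \tag{2}
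$$
*simultaneously for all $\theta\in\mathbb R^d$. The same bounds hold for all large $n$ with $U(\theta_0,\theta)$ in place of $\mu(\theta;Y_{1:n})$.*

The proof is in Section S4. Evenness cannot be dropped, by the symmetry noted in Section 2.1. Any even continuous function on a ball can be prescribed, since it extends to an even member of $C_0$. For instance, taking $h(\delta)=|\delta|^2$ on a ball turns the likelihood surface upside down there.

**Corollary 1.** *Let $\Delta\in\mathbb R^d\setminus\{0\}$, $0<\rho<|\Delta|$ and $\bar J\ge2$. There is a linear Gaussian model in which the following hold for every $\theta_0$.*

1. *The maximum likelihood estimator has error $O_p(n^{-1/2})$.*
2. *Under importance sampling, the proxy equals $\theta_0$ for all $J$ and $n$.*
3. *Under the bootstrap particle filter with any $J\in\{2,\dots,\bar J\}$, almost surely for all large $n$, every MESLE and every proxy lies within $\rho$ of $\theta_0+\Delta$ or $\theta_0-\Delta$.*

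The same wrong locations thus persist when the number of particles is increased within the prescribed range.

### 3.2 The limit surface

Let $A_t\in\mathbb R^p$, $W_t$ and $e_t=(e_t',e_t'')$ be independent standard normal vectors. Fix matrices $F_u$ and $H_u$, $1\le u\le q$, with $\sum_uF_uF_u^\top=\frac12I_p$. For $\theta\in\mathbb R^p$ and $0<\kappa\le\frac12$, let
$$
Y_t'=\theta+\sum_{u=1}^qF_uW_{t-u}+\kappa A_t+\kappa^3e_t',\qquad 
Y_t''=\sum_{u=1}^qH_uA_{t-u}+\kappa^3e_t''. \tag{3}
$$
This is a model of the form (1), with state $X_t=(A_s,W_s)_{t-q\le s\le t}$.

We compare the filter with a simple selection rule. Let
$$
\xi_t=\sqrt2\sum_uF_uW_{t-u},
$$
a stationary Gaussian process with $\operatorname{Var}\xi_t=I_p$. At each time, draw $J$ new standard normal candidates in $\mathbb R^p$. Let $A_t^*$ be the candidate that has the largest inner product with $\delta+\xi_t$. Define
$$
\Lambda_J(\delta)=|\delta|^2+p+\sum_u\|H_u\|_F^2+\mathbb E\Big|\sum_uH_uA^*_{t-u}\Big|^2. \tag{4}
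$$

**Proposition 3.** *Consider the bootstrap particle filter with $J\ge2$ particles in model (3). There is a constant $C$, depending only on $J$ and the matrices $F_u,H_u$, such that almost surely*
$$
\limsup_{n\to\infty}\;\sup_{\theta\in\mathbb R^p}\;\frac{\big|\,2\kappa^6n^{-1}\mu(\theta;Y_{1:n})+\Lambda_J(\theta_0-\theta)\big|}{1+|\theta_0-\theta|^2}\le C\kappa^{1/8}.
$$
*The same bound holds for $U(\theta_0,\theta)$.*

The proof is in Section S2. The only property of the resampling scheme that it uses is that a particle with normalized weight $\bar w$ has $J\bar w$ offspring on average. Propositions 2 and 3 therefore also hold for residual, stratified and systematic resampling.

To evaluate (4), let $M_J$ be the maximum of $J$ independent standard normal variables. Put $m_J=\mathbb EM_J$ and $f(x)=x/|x|$. The sequence $m_J$ is increasing, and $m_2=1/\sqrt\pi$.

Given the process $\xi$, the vectors $A_t^*$ are independent. The component of $A_t^*$ along $\delta+\xi_t$ is distributed as $M_J$, and the orthogonal component is standard normal. Hence
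$$
\mathbb E(A_t^*\mid\xi)=m_Jf(\delta+\xi_t),\qquad \mathbb E|A_t^*|^2=\mathbb EM_J^2+p-1. \tag{5}
$$
The second quantity does not depend on $\delta$, but the serial correlations of $A^*$ do.

### 3.3 Approximation by serial correlations

Let $\Gamma$ be a $p\times p$ matrix with operator norm $\|\Gamma\|<1$. Let $(\xi,\xi')$ be jointly Gaussian, with standard normal marginals and $\mathbb E\,\xi\xi'^\top=\Gamma$. Define
$$
\Psi(\delta;\Gamma)=\mathbb E\big[f(\delta+\xi)f(\delta+\xi')^\top\big].
$$
For matrices, $\langle\cdot,\cdot\rangle$ denotes the entrywise inner product.

**Proposition 4.** *Let $p$ be odd, let $h\in C_0(\mathbb R^p)$ be even, and let $\epsilon>0$. There are an integer $L\ge1$, numbers $\gamma_u\ge0$, orthogonal matrices $O_u$, and matrices $\Gamma_u$ with $\|\Gamma_u\|\le1/(2L)$, such that*
$$
\sup_{\delta\in\mathbb R^p}\Big|h(\delta)-\sum_{u=1}^L\gamma_u\langle O_u,\Psi(\delta;\Gamma_u)\rangle\Big|\le\epsilon .
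$$

The proof is in Section S3. To obtain Proposition 2, we give $\xi$ the autocovariance $\Gamma_u$ at lag $u$. We then let one block of $Y''$ measure the resulting lag-$u$ correlation of $A^*$.

### 3.4 Example 1 revisited

Example 1 is model (3) with $p=1$, $q=2$, $F_1=1/\sqrt2$, $F_2=0$, $H_1=-2$ and $H_2=2$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Equations (4) and (5) give
$$
\Lambda_J(\delta)=9+8\,\mathbb EM_J^2+\delta^2-8m_J^2\{2\Phi(\delta)-1\}^2 .
$$
A positive critical point solves
$$
16\,m_J^2\,\varphi(\delta)\,\frac{2\Phi(\delta)-1}{\delta}=1 .
$$
The left side decreases strictly from $16m_J^2/\pi\ge16/\pi^2>1$ to $0$. There is therefore a unique root $\Delta_J$, and it increases with $J$. The function $-\Lambda_J$ has a strict local minimum at $0$ and is maximized exactly at $\pm\Delta_J$. Proposition 3 now gives the claims of Example 1.

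The formula also shows that $\Lambda_J(0)\to\infty$ as $J\to\infty$. For suitable $J$, $\kappa$ and $n$, the value $U(\theta_0,\theta_0)$ is thus lower with $J$ particles than with two. For importance sampling, by contrast, it is nondecreasing in $J$ [4].

## 4 Discussion

For mean parameters in linear Gaussian models, we have shown that importance sampling has no inference bias, whereas the particle filter surface is constrained only by symmetry. Both schemes estimate the same likelihood without bias. The accuracy of a metamodel with few particles therefore depends on the algorithm that produces the simulated log-likelihoods, and it cannot be deduced from Gaussianity, symmetry and mixing of the model.

Our results describe worst cases. The constructed models have small measurement noise, they depend on $\bar J$, and their filters usually retain one particle per step. The Jensen bias is large, so there is no conflict with the bias bound of [14] or with consistency results for growing $J$. The construction does suggest a check, namely whether the level of $\mu$ rises as particles are added.

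Two questions remain open. The first is whether Proposition 1 holds for the particle filter when both the state and the observation are scalar. The second is whether arbitrary shapes can arise with nearly uniform weights at every step, so that diversity is lost only through repeated resampling.

# Supplementary text

Throughout, $\varphi$ denotes the standard normal density in the relevant dimension.

## S1 Proof of Proposition 1

Stack the observations as $Y=\mathbf D\theta+S+\varepsilon$, where $S$ is the contribution of the latent path. An invertible linear transformation of $Y$ changes $\ell$ and $\ell^S$ by the same constant. We may therefore assume that $\varepsilon$ is standard normal and that $S$ has independent coordinates, with variances $s_l\ge0$. Put $\Sigma=\operatorname{diag}(1+s_l)$ and
$$
\phi_J(r)=\mathbb E\log\frac1J\sum_{j=1}^J\varphi(r-S^j),\qquad \phi(r)=\log\mathbb E\,\varphi(r-S),\qquad B=\phi-\phi_J .
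$$
Then $\mu=\phi_J(Y-\mathbf D\theta)$, $\ell=\phi(Y-\mathbf D\theta)$ and $n\mathcal I=\mathbf D^\top\Sigma^{-1}\mathbf D$. The integrand defining $\phi_J$ and its first two derivatives are polynomially bounded, which justifies the differentiations below. The function $B$ is even in each coordinate.

**The Jensen bias is monotone.** We claim that
$$
r_l\,\partial_lB(r)\ge0\quad\text{for every }l. \tag{6}
$$
Fix $r$ with $r_l>0$. Let $V=r-S^1$, $w_j=\varphi(r-S^j)$, and
$$
\chi(x)=J\,\mathbb E(x+w_2+\dots+w_J)^{-1}.
$$
The function $\chi$ is decreasing and $\chi(x)\le J/x$. By exchangeability,
$$
\mathbb E[w_1\chi(w_1)]=1,\qquad -\partial_l\phi_J(r)=\mathbb E[w_1\chi(w_1)V_l].
$$
Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $w_1$. Under this law the coordinates of $V$ are independent, and $V_l\sim\mathcal N\big(r_l/(1+s_l),\,s_l/(1+s_l)\big)$. Thus $-\partial_l\phi(r)=\tilde{\mathbb E}V_l$, and
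$$
\partial_lB(r)=\widetilde{\operatorname{Cov}}\big(\chi(w_1),V_l\big)\big/\tilde{\mathbb E}\chi(w_1).
$$
This vanishes if $s_l=0$. Suppose $s_l>0$. The variable $\chi(w_1)$ depends on $V_l$ only through $|V_l|$, and it is nondecreasing in $|V_l|$. Also,
$$
\tilde{\mathbb E}\big(V_l\,\big|\,|V_l|=x\big)=x\tanh(xr_l/s_l)
$$
is nondecreasing in $x$. The covariance is therefore that of two nondecreasing functions of $|V_l|$, and it is nonnegative. Together with evenness, this proves (6).

**The proxy.** Let $r=Y-\mathbf D\theta_0\sim\mathcal N(0,\Sigma)$ and $\delta=\theta_0-\theta$. Then
$$
U(\theta_0,\theta)=\mathbb E\phi(r)-\tfrac n2\delta^\top\mathcal I\delta-\mathbb EB(r+\mathbf D\delta).
$$
The coordinates of $r$ are independent, and $|r_l+x|$ is stochastically at least as large as $|r_l|$ for every $x$. By (6), $\mathbb EB(r+\mathbf D\delta)\ge\mathbb EB(r)$. This gives the first assertion.

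**The ordering.** Put $a=\Sigma^{-1}r$ and $b=\nabla B(r)$, so that $-\nabla\phi_J(r)=a+b$. Both $a_l$ and $b_l$ are odd in $r_l$ and even in the other coordinates. Hence $N=\mathbb E\,ba^\top$ is diagonal, and $N\succeq0$ by (6). Gaussian integration by parts gives $-\mathbb E\nabla^2\phi_J=\mathbb E(a+b)a^\top$. Therefore
$$
nK_2=\mathbf D^\top(\Sigma^{-1}+N)\mathbf D,\qquad nK_1=\mathbf D^\top(\Sigma^{-1}+2N+\mathbb E\,bb^\top)\mathbf D,
$$
and the ordering follows. ∎

## S2 Proof of Proposition 3

Write $A_t^0,W_t^0,e_t$ for the variables that generate the data, and $\mathcal D$ for the $\sigma$-field they generate. Write $A_t^j,W_t^j$, $1\le j\le J$, for the new coordinates drawn for particle $j$ at time $t$. We fix the data and $\delta=\theta_0-\theta$. Constants $C$ depend only on $J$ and the matrices $F_u,H_u$.

Let $r_t^j$ be the residual of $Y_t$ for particle $j$. Its weight is proportional to $\exp\{-|r_t^j|^2/(2\kappa^6)\}$. Let $i_t$ be the index of the heaviest particle, and put
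$$
\hat A_t=A_t^{i_t},\qquad \hat W_t=W_t^{i_t}.
$$
Let $E_t$ be the event that all particles resampled at time $t$ are copies of particle $i_t$.

For $t>2q$, let $\Xi_t$ be one plus the sum of the norms of $e_s,A_s^j,W_s^j$ over $0\le j\le J$ and $t-2q\le s\le t$. Let $\bar\Xi_t=\mathbb E(\Xi_t^4\mid\mathcal D)$, which does not depend on $\theta$.

**Step 1: one particle survives.** Fix $j\ne j'$. Condition on the data and on everything drawn before the weighting at time $t$, except the first coordinate $A_{t,1}^j$. Then
$$
|r_t^j|^2-|r_t^{j'}|^2=(a-\kappa A_{t,1}^j)^2-b
$$
for some constants $a,b$. The set $\{x:|x^2-b|\le\kappa^3\}$ has length at most $2\sqrt{2\kappa^3}$. The density of $a-\kappa A^j_{t,1}$ is at most $1/(\kappa\sqrt{2\pi})$. So the two squared norms are within $\kappa^3$ of each other with probability at most $2\sqrt\kappa$.

If this happens for no pair, every particle other than $i_t$ has normalized weight at most $e^{-1/(2\kappa^3)}$. These particles then have at most $J^2e^{-1/(2\kappa^3)}$ offspring on average. Hence
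$$
\mathsf P(E_t^c\mid\mathcal D)\le C\sqrt\kappa . \tag{7}
$$

**Step 2: the selected $W$ is unaffected.** The weights at time $t$ do not involve $W_t^1,\dots,W_t^J$. The index $i_t$ is therefore determined by $\mathcal D$, the earlier history of the filter, and $A_t^{1:J}$. It follows that $\hat W_t$ is standard normal and independent of all of these. By induction,
$$
A_1^{1:J},\ \hat W_1,\ A_2^{1:J},\ \hat W_2,\ \dots
$$
are independent standard normal arrays, independent of $\mathcal D$.

For $t>q$, define
$$
z_t=\delta+\sum_uF_u(W^0_{t-u}-\hat W_{t-u}).
$$
Let $A_t^*$ be the vector among $A_t^1,\dots,A_t^J$ that has the largest inner product with $z_t$. Unconditionally, $(z_t-\delta,A_t^*)_{t>q}$ has the law of $(\xi_t,A_t^*)_{t>q}$ in Section 3.2, and it is independent of $(A_t^0)$. Given $\mathcal D$, the vector $z_t$ is Gaussian with covariance $\frac12I_p$.

**Step 3: the survivor is $A^*$.** Let $s>q$. On $E_{s-1}\cap\dots\cap E_{s-q}$, every particle at time $s$ has lagged coordinates $(\hat A_{s-u},\hat W_{s-u})$, $1\le u\le q$. On this event,
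$$
r_s^j=\Big(z_s+\kappa A_s^0+\kappa^3e_s'-\kappa A_s^j,\ \ \sum_uH_u(A^0_{s-u}-\hat A_{s-u})+\kappa^3e_s''\Big). \tag{8}
$$
Thus $i_s$ maximizes $\langle z_s,A_s^j\rangle+\zeta_j$ over $j$, where
$$
\zeta_j=\langle\kappa A_s^0+\kappa^3e_s',A_s^j\rangle-\tfrac\kappa2|A_s^j|^2 .
$$
If $t>2q$ and $t-q\le s\le t$, then $|\zeta_j|\le\kappa\Xi_t^2$. So $\hat A_s=A_s^*$ on this event, unless one of two exceptions occurs.

- The first exception is $2\kappa\Xi_t^2\ge\sqrt\kappa$. By Markov's inequality, its conditional probability is at most $2\sqrt\kappa\,\bar\Xi_t$.
- The second is that $|\langle z_s,A_s^j-A_s^{j'}\rangle|\le\sqrt\kappa$ for some $j\ne j'$. Given $z_s$, this has probability at most $C\sqrt\kappa/|z_s|$. Since $\mathsf P(|z_s|\le\kappa^{1/4}\mid\mathcal D)\le C\kappa^{1/4}$, its conditional probability is at most $C\kappa^{1/4}$.

For $t>2q$, let $G_t$ be the event that $E_s$ holds for $t-2q\le s<t$ and that $\hat A_s=A_s^*$ for $t-q\le s<t$. With (7), we obtain
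$$
\mathsf P(G_t^c\mid\mathcal D)\le C\kappa^{1/4}\,\bar\Xi_t . \tag{9}
$$

**Step 4: the contribution of one observation.** Put
$$
\rho_t=\Big(z_t,\ \sum_uH_u(A^0_{t-u}-A^*_{t-u})\Big),\qquad \lambda_t(\delta)=\mathbb E\big(|\rho_t|^2\mid\mathcal D\big).
$$
By Step 2, $\mathbb E\lambda_t(\delta)=\Lambda_J(\delta)$.

On $G_t$, equation (8) gives $|r_t^j-\rho_t|\le C\kappa\Xi_t$ for all $j$. On every event, $|r_t^j|$ and $|\rho_t|$ are at most $|\delta|+C\Xi_t$, because each lagged coordinate is one of the variables counted in $\Xi_t$. Therefore
$$
\Big|\min_j|r_t^j|^2-|\rho_t|^2\Big|\le C(1+|\delta|^2)\,\Xi_t^2\,(\kappa+\mathbf 1_{G_t^c}).
$$
An average of $J$ positive numbers lies between their maximum and $1/J$ times their maximum. Accounting also for the Gaussian normalizing constant, we get
$$
\Big|2\kappa^6\ell_t^S+\min_j|r_t^j|^2\Big|\le C\kappa^6\log(1/\kappa).
$$
Combining these two bounds with (9) and the Cauchy–Schwarz inequality gives, for every $\theta$ and every $t>2q$,
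$$
\big|2\kappa^6\,\mathbb E(\ell_t^S\mid\mathcal D)+\lambda_t(\delta)\big|\le C\kappa^{1/8}(1+|\delta|^2)\,\bar\Xi_t . \tag{10}
$$

**Step 5: averaging.** We have $\mu(\theta;Y_{1:n})=\sum_t\mathbb E(\ell_t^S\mid\mathcal D)$. The first $2q$ terms are bounded in absolute value by $1+|\delta|^2$ times an integrable variable that is free of $\theta$ and $n$. They vanish after division by $n$. Taking expectations in (10) proves the assertion for $U$.

For $\mu$, note that $\bar\Xi_t$ and $\lambda_t(\cdot)$ are fixed functions of the data variables at times $t-2q,\dots,t$. They are therefore iid along each residue class of $t$ modulo $2q+1$. In particular, the averages of $\bar\Xi_t$ converge almost surely to $\mathbb E\,\Xi_t^4\le C$.

The function $\lambda_t$ is continuous by dominated convergence, since at each $\delta$ the maximizers defining $A^*$ are almost surely unique. It also satisfies
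$$
\big|\lambda_t(\delta)-|\delta|^2\big|\le C(1+|\delta|)\,\bar\Xi_t .
$$
Hence $\{\lambda_t(\delta)-|\delta|^2\}/(1+|\delta|^2)$ is a random element of $C_0(\mathbb R^p)$ with integrable norm. Averages of iid elements of a separable Banach space with integrable norm converge almost surely in norm to their mean [8, Chapter 7]. Applying this along each residue class gives
$$
\sup_\delta\frac{\big|n^{-1}\sum_{2q<t\le n}\lambda_t(\delta)-\Lambda_J(\delta)\big|}{1+|\delta|^2}\longrightarrow0\quad\text{almost surely}.
$$
Together with (10), this completes the proof. ∎

## S3 Proof of Proposition 4

Let $\mathcal V$ be the linear span of all partial derivatives of the entries of $\Psi(\delta;\Gamma)$ with respect to $\Gamma$, evaluated at $\Gamma=0$. We regard these as functions of $\delta$.

**Step 1: the derivatives.** Let $\varphi_\Gamma(x,x')$ be the density of $(\xi,\xi')$. Its characteristic function is $\exp(-\frac12|s|^2-\frac12|s'|^2-s^\top\Gamma s')$. This gives the Plackett–Price identity
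$$
\frac{\partial\varphi_\Gamma}{\partial\Gamma_{ab}}=\frac{\partial^2\varphi_\Gamma}{\partial x_a\,\partial x_b'} .
$$
Let $\nu(\delta)=\mathbb E|\delta+\xi|$, so that $\nabla\nu(\delta)=\mathbb Ef(\delta+\xi)$. At $\Gamma=0$ the density factorizes, and hence
$$
\frac{\partial^k\Psi_{ll'}}{\partial\Gamma_{a_1b_1}\cdots\partial\Gamma_{a_kb_k}}(\delta;0)=\big(\partial_{a_1}\cdots\partial_{a_k}\partial_l\nu\big)(\delta)\;\big(\partial_{b_1}\cdots\partial_{b_k}\partial_{l'}\nu\big)(\delta).
$$
Thus $\mathcal V$ contains $\partial^\alpha\nu\;\partial^\beta\nu$ for all multi-indices with $|\alpha|=|\beta|\ge1$.

**Step 2: from $\nu$ to polynomials.** The Laplacian satisfies
$$
\nabla^2|x|^s=s(s+p-2)|x|^{s-2}
$$
in the sense of distributions for $s>2-p$, where $\nabla^2$ here denotes the Laplacian. For odd $p$, applying it $(p-1)/2$ times to $|x|$ gives a nonzero multiple of $|x|^{2-p}$. One more application gives a nonzero multiple of the point mass at $0$. Since $\nu=|\cdot|*\varphi$, we conclude that $(\nabla^2)^{(p+1)/2}\nu$ is a nonzero multiple of $\varphi$.

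It follows that $\mathcal V$ contains $\partial^\alpha\varphi\;\partial^\beta\varphi$ whenever $|\alpha|=|\beta|\ge0$. This product equals $\varphi^2$ times the sum of $\delta^{\alpha+\beta}$ and an even polynomial of lower degree. Every monomial of even degree has the form $\delta^{\alpha+\beta}$ with $|\alpha|=|\beta|$. By induction on the degree, $\mathcal V$ contains $\varphi^2P$ for every even polynomial $P$.

**Step 3: density.** The functions $\varphi^2P$, with $P$ any polynomial, are dense in $C_0(\mathbb R^p)$. Indeed, suppose a finite signed measure $\sigma$ annihilates them. The Fourier transform of $\varphi^2\sigma$ is then entire and has all derivatives zero at the origin, so $\sigma=0$.

Symmetrizing, we find an even polynomial $P$ with $\sup|h-\varphi^2P|\le\epsilon/2$. By Step 2, $\varphi^2P\in\mathcal V$.

**Step 4: finite differences.** Since $|f|\le1$, every $\Gamma$-derivative of $\Psi$ is bounded uniformly over $\delta\in\mathbb R^p$ and $\|\Gamma\|\le\frac12$. Each derivative at $\Gamma=0$ is therefore the uniform limit of its difference quotients as the step size $s\to0$.

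Consequently $\varphi^2P$ is a uniform limit of linear combinations of entries $\Psi_{ll'}(\cdot\,;s\Gamma^{(i)})$. Here the number of terms and the matrices $\Gamma^{(i)}$ do not depend on $s$.

A matrix with a single nonzero entry, equal to $\pm1$, is the average of two signed permutation matrices. Each linear combination can thus be written as $\sum_{u=1}^L\gamma_u\langle O_u,\Psi(\cdot\,;\Gamma_u)\rangle$, with $\gamma_u\ge0$, $O_u$ orthogonal, $L$ fixed and $\|\Gamma_u\|=O(s)$. For small $s$, the error is at most $\epsilon/2$ and $\|\Gamma_u\|\le1/(2L)$. ∎

## S4 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** It suffices to treat odd $d=p$. For even $d$, take $p=d+1$, replace $h$ by $h(\delta_{1:d})e^{-\delta_p^2}$, and fix the last coordinate of the parameter at zero.

By Proposition 4, choose
$$
\tilde h=\sum_{u=1}^L\gamma_u\langle O_u,\Psi(\cdot\,;\Gamma_u)\rangle\quad\text{with}\quad\sup|h-\tilde h|\le\epsilon/2 .
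$$
We specify model (3) with $q=L+1$.

*The first channel.* Let $W_t$ consist of $L+1$ blocks $W_t^{(0)},\dots,W_t^{(L)}\in\mathbb R^p$. Put
$$
Q=\tfrac12I-2L\sum_u\Gamma_u^\top\Gamma_u,
$$
which is positive semidefinite because $\|\Gamma_u\|\le1/(2L)$. Choose the matrices $F_u$ so that
$$
\xi_t=Q^{1/2}W^{(0)}_{t-1}+\sum_{u=1}^L\Big\{(2L)^{-1/2}W^{(u)}_{t-1}+(2L)^{1/2}\Gamma_u^\top W^{(u)}_{t-1-u}\Big\}.
$$
Then $\operatorname{Var}\xi_t=I$, as required, and $\mathbb E\,\xi_{t-u}\xi_t^\top=\Gamma_u$ for $1\le u\le L$.

*The second channel.* Let $\omega=2\pi/\epsilon$. Choose the matrices $H_u$ so that the signal in $Y_t''$ consists of the $L$ blocks
$$
\sqrt{\omega\gamma_u/2}\;\big(A_{t-1-u}-O_uA_{t-1}\big),\qquad 1\le u\le L.
$$
By (5) and the orthogonality of $O_u$,
$$
\mathbb E\big|A^*_{t-1-u}-O_uA^*_{t-1}\big|^2=2(\mathbb EM_J^2+p-1)-2m_J^2\langle O_u,\Psi(\delta;\Gamma_u)\rangle .
$$
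Substituting into (4) gives, for a constant $b_J$,
$$
\Lambda_J(\delta)=b_J+|\delta|^2-\omega m_J^2\,\tilde h(\delta).
$$

*The noise level.* Choose $\kappa$ so small that the bound in Proposition 3 is at most $\frac12$ for every $J\in\{2,\dots,\bar J\}$. Put
$$
\tau_J=\frac1{\omega m_J^2},\qquad c_J=2\kappa^6\tau_J,\qquad a_J=-\tau_Jb_J .
$$
Since $m_J^2\ge1/\pi$, we have $\tau_J\le\epsilon/2$. By Proposition 3, almost surely for all large $n$ and for all $\delta=\theta_0-\theta$,
$$
\Big|\frac{c_J}n\,\mu(\theta;Y_{1:n})-a_J-\tilde h(\delta)+\tau_J|\delta|^2\Big|\le\tau_J(1+|\delta|^2).
$$
So $c_J\mu/n-a_J$ lies between $\tilde h(\delta)-\tau_J-2\tau_J|\delta|^2$ and $\tilde h(\delta)+\tau_J$. Since $h$ is even and $\sup|h-\tilde h|\le\epsilon/2$, this gives (2). The argument for $U$ is the same. ∎

**Proof of Corollary 1.** Take an even continuous function $h$ with $h(\pm\Delta)=1$ that vanishes outside the balls of radius $\rho$ around $\pm\Delta$. Apply Proposition 2 with $\epsilon<1/(2+|\Delta|^2)$.

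By (2), the rescaled surface exceeds $\epsilon$ at $\theta_0+\Delta$. It is at most $\epsilon$ outside the balls of radius $\rho$ around $\theta_0\pm\Delta$. This proves the third claim, and the second claim is Proposition 1.

For the first claim, the maximum likelihood estimator is the generalized least squares estimator. It is unbiased, and its covariance is at most that of the sample mean of the first $d$ coordinates of $Y'$. That covariance is $O(1/n)$, because $Y'$ is stationary and finitely dependent. ∎
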